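# Exact Critical Batch Size of Clipped SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robin (2026) analyses clipped SGD on $(L_0,L_1)$-smooth functions with explicit constants, conjectures that the floor is not tight, and expects similar gains for overparameterized models. We determine how far these gains can go with minibatches of size $b$, under the growth condition $\mathbb E\|\nabla f_\xi\|^2\le\rho\|\nabla f\|^2+\sigma^2$. For $\sigma=0$, in every dimension and for every clipping constant, the method converges with small steps if $(1-1/\rho)^b<1/2$. If $(1-1/\rho)^b>1/2$, it can diverge on a quadratic at any step size. This replaces the known condition $b\ge72(\rho-1)$ by a sharp threshold between $(\rho-1)\ln2$ and $\rho\ln2$. For $\sigma>0$, the worst-case floor of the best iterate is exactly $\sigma/\sqrt{\rho_b-\rho}$, where $\rho_b=1/(1-2^{-1/b})$. The average gradient norm has a floor of order $\sigma\sqrt{\rho_b}/(\rho_b-\rho)$, which is larger by an unbounded factor near the threshold.

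---

We keep the function class of Koloskova et al. (2023) and Robin (2026), which goes back to Zhang et al. (2020a,b). All norms are Euclidean, and $\mathrm P_c$ is the projection onto the centered ball of radius $c>0$.

> **Definition 1.** A differentiable $f:\mathbb R^d\to\mathbb R$ is $(L_0,L_1)$-smooth if $\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|$ whenever $\|x-y\|\le1/L_1$.

For the noise we follow Lobanov & Koloskova (2026). The case $\rho=1$ below is bounded variance. The case $\sigma=0$ is the strong growth condition, which models overparameterization.

> **Definition 2.** For $\rho\ge1$ and $\sigma\ge0$, a $(\rho,\sigma)$-oracle satisfies $\mathbb E[\nabla f_\xi(x)]=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)\|^2\le\rho\|\nabla f(x)\|^2+\sigma^2$ for all $x$. Clip-SGD with batch size $b$ draws fresh independent samples at each step and sets
> $$x_{t+1}=x_t-\eta g_t,\qquad g_t=\mathrm P_c\Big(\frac1b\sum_{i=1}^b\nabla f_{\xi_{t,i}}(x_t)\Big).$$

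> **Definition 3.** We write $\bar\beta=L_0+cL_1$ and $\varphi(s)=s\min(s,c)$, and
> $$m=1-2^{-1/b},\qquad \rho_b=1/m,\qquad \delta=1-\rho/\rho_b,\qquad \bar\sigma=\sigma/\sqrt{\rho_b}.$$

Thus $\delta>0$ exactly when $(1-1/\rho)^b<1/2$. As $b$ grows, $bm$ increases and $bm/(1-m)$ decreases, and
$$\tfrac12\le bm\le\ln2\le\frac{bm}{1-m}\le1.\tag{1}$$

To see where the threshold comes from, suppose that a sample carries the gradient with probability $1/\rho$ and otherwise points slightly backwards. Clipping can give both kinds of batches the same weight, so informative batches must be the majority. The difficulty is to show that no other noise is worse, in any dimension.

The best sufficient condition we know of is $b\ge72(\rho-1)$ (Lobanov & Koloskova, 2026, Theorem 4.1). For the value $\rho=106.16$ that they measure on a ResNet-18, it asks for $b\ge7572$, whereas $\delta>0$ means $b\ge74$. Using only the variance of the batch mean cannot go below $b>\rho-1$, by Theorem 3 applied to a single sample, so independence within the batch is essential.

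> **Theorem 1 (Descent above the critical batch size).** Let $f$ be $(L_0,L_1)$-smooth, with a $(\rho,\sigma)$-oracle. Let $0<\varepsilon\le\delta$ and $r\ge0$ satisfy $\bar\sigma^2\le(\delta-\varepsilon)r^2$. If $\eta\bar\beta\le\varepsilon/10$, then
> $$\mathbb E[f(x_{t+1})\mid x_t]-f(x_t)\le-\frac{\eta\varepsilon}{8}\varphi(\|\nabla f(x_t)\|)+\eta\kappa\,\mathbf 1\{\|\nabla f(x_t)\|<r\},$$
> where $\kappa=(\varepsilon r/4+\bar\sigma\ln2)\min(r,c)$.

The proof uses two inequalities for the average $\bar X$ of $b$ independent copies of a vector $X$ with mean $\mu$.

- Lemma A.1(i): if $\mathbb E\|X\|^2\le(1-\varepsilon)\rho_b\|\mu\|^2$, then $\mu\cdot\mathbb E[\mathrm P_c\bar X]\ge\frac\varepsilon4\varphi(\|\mu\|)$.
- Lemma A.1(ii): if $\mathbb E\|X\|^2\le\rho'\|\mu\|^2$ with $\rho'\ge\rho_b$, then $\mu\cdot\mathbb E[\mathrm P_c\bar X]\ge c\|\mu\|\big(1-2(1-1/\rho')^b\big)$.

The closest earlier statement is the scalar tail bound $\mathbb P(\bar X\le0)\le(1-1/\rho')^b$ for $\mu>0$, asserted for every $\rho'$ by Li & Prokhorov (2024, Proposition 1). We do not use it. Their derivation evaluates only a two-point law, and the bound fails for $b\ge2$ and $\rho'$ near $1$, where a rare negative outlier gives a probability of order $\rho'-1$. A tail bound would also not suffice here, since a batch with $\mu\cdot\bar X>0$ may be very short or almost orthogonal to $\mu$.

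*Proof.* Condition on $x_t$, and let $X=\nabla f_\xi(x_t)$, $\mu=\nabla f(x_t)$ and $\beta_t=L_0+L_1\|\mu\|$. Since $\eta c\le1/L_1$, smoothness gives
$$\mathbb E[f(x_{t+1})]-f(x_t)\le-\eta\,\mu\cdot\mathbb E[g_t]+\tfrac12\eta^2\beta_t\,\mathbb E\|g_t\|^2.$$

We bound the last term as in Robin (2026). Let $s=\max(\|\mu\|,r)$. Then $\mathbb E\|X\|^2\le(1-\varepsilon)\rho_bs^2$, so (1) gives $\mathbb E\|\bar X\|^2\le(1+\frac{\rho_b-1}b)s^2\le\frac52s^2$. If $\|\mu\|\le c$, then $\beta_t\le\bar\beta$ and $\mathbb E\|g_t\|^2\le\min(c^2,\frac52s^2)\le\frac52\varphi(s)$. Otherwise $\beta_tc^2\le\bar\beta c\|\mu\|\le\bar\beta\varphi(s)$. In both cases the last term is at most $\eta\varepsilon\varphi(s)/8$.

If $\|\mu\|\ge r$, Lemma A.1(i) concludes. If $\|\mu\|<r$, it remains to show that $\mu\cdot\mathbb E[g_t]\ge-(\bar\sigma\ln2)\min(r,c)$, and we may assume $\mu\ne0$.

When $c\le r$, this follows from Lemma A.1(ii) with $\rho'=\rho_b(1+\bar\sigma^2/\|\mu\|^2)$, because
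$$2(1-1/\rho')^b-1\le2b(m-1/\rho')=\frac{2bm\,\bar\sigma^2}{\|\mu\|^2+\bar\sigma^2}\le\frac{\bar\sigma\ln2}{\|\mu\|}.$$

When $c>r$, we have $\mathrm P_c\mu=\mu$, and $V:=\mathbb E\|\bar X-\mu\|^2\le\frac32\|\mu\|^2+2\bar\sigma^2$ by (1). Lemma A.5 of Robin (2026) states that $\|\mathrm P_c\mu-\mathbb E[\mathrm P_c\bar X]\|\le\sqrt V/2$. Hence $\mu\cdot\mathbb E[g_t]\ge\|\mu\|^2-\frac14(\|\mu\|^2+V)\ge-\bar\sigma^2/2$, which suffices since $r\ge\bar\sigma$. ∎

We now turn to rates. Three criteria are relevant:
$$\mathbb E\Big[\min_{t<T}\|\nabla f(x_t)\|\Big]\le\min_{t<T}\mathbb E\|\nabla f(x_t)\|\le\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|.$$
We call the first one the best-iterate criterion. The second is used by Koloskova et al. (2023) and the third by Robin (2026). By the *floor* of a criterion we mean the smallest level that can be guaranteed for all problems and all clipping constants, when $T\to\infty$ and then $\eta\to0$.

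> **Theorem 2 (Convergence above the critical batch size).** In the setting of Theorem 1, assume that $\Delta=\mathbb E[f(x_0)]-\inf f$ is finite, and let $R=8\Delta/(\varepsilon\eta T)$. Then
> $$\mathbb E\Big[\min_{t<T}\|\nabla f(x_t)\|\Big]\le\sqrt R+\frac Rc+r.$$
> For the choice $\varepsilon=\delta/2$ and $r=\bar\sigma\sqrt{2/\delta}$, we also have
> $$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\sqrt R+\frac Rc+\frac{19\,\bar\sigma}\delta.$$

*Proof.* Write $\varphi_t=\varphi(\|\nabla f(x_t)\|)$. As in Robin (2026), we use $\|\nabla f(x_t)\|\le\sqrt{\varphi_t}+\varphi_t/c$.

Let $T_r$ be the first time at which $\|\nabla f(x_t)\|<r$, and let $N=\frac1T\sum_{t<\min(T,T_r)}\varphi_t$. Summing Theorem 1 up to the stopping time $\min(T,T_r)$ gives $\mathbb E[N]\le R$. Either $T_r<T$, or some $t<T$ has $\varphi_t\le N$. The minimum is therefore at most $r+\sqrt N+N/c$, and Jensen's inequality gives the first bound.

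Summing instead over all $t<T$, with the stated $\varepsilon$ and $r$, gives
$$\frac1T\sum_{t<T}\mathbb E[\varphi_t]\le R+\frac{8\kappa}\varepsilon\le R+\frac{14\bar\sigma}\delta\min(r,c).$$
The second bound follows from Jensen's inequality and $\sqrt{14\bar\sigma r/\delta}\le5\bar\sigma/\delta$. ∎

As $\varepsilon\to0$, the first bound allows any $r>\bar\sigma/\sqrt\delta$. Both this level and the threshold $\delta=0$ are optimal. The examples below use two-point noise, as do the lower bounds of Koloskova et al. (2023). Noise that drives the iterates backwards appears in Yang et al. (2023) and Hübler et al. (2025) for normalized SGD, and on a Huber function in Nekrasova et al. (2026). What is new is that they meet an upper bound exactly, at every batch size.

> **Theorem 3 (Sharpness of the threshold and of the best-iterate floor).** Fix any $L_0>0$ and $\eta>0$.
>
> (a) If $\delta<0$, there is a $(\rho,0)$-oracle for $f(x)=L_0x^2/2$ on $\mathbb R$ such that, for every $c>0$, we have $\mathbb P(x_t\to+\infty)\to1$ as $x_0\to+\infty$.
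>
> (b) If $\delta>0$ and $0<r<\bar\sigma/\sqrt\delta$, there is a convex $(L_0,0)$-smooth $f\ge0$ on $\mathbb R$ with a $(\rho,\sigma)$-oracle such that, for all small enough $c$, we have $\mathbb P(f'(x_t)=r\text{ for all }t)\to1$ as $x_0\to+\infty$.

*Proof.* Given $\rho'>\rho_b$, pick $\pi\in(1/\rho',m)$ and a Bernoulli variable $B$ of mean $\pi$. For small $a>0$, the variable $\xi=-a+(1+a)B/\pi$ has $\mathbb E[\xi]=1$ and $\mathbb E[\xi^2]\le\rho'$. Set $f_\xi=\xi f$.

Suppose that $f'\ge c/a$ on a half-line $[x_*,\infty)$. There, the step is $+\eta c$ whenever the whole batch has $B=0$, which has probability $(1-\pi)^b>1/2$. Every other step is at least $-\eta c$. Until they leave the half-line, the iterates thus dominate a random walk with positive drift. With probability tending to $1$ as $x_0\to\infty$, they never leave it and they tend to $+\infty$.

For (a), take $\rho'=\rho$. For (b), take $\rho'=\rho+\sigma^2/r^2$, $f'(x)=\mathrm P_r(L_0x)$ and $c\le ar$. This is a $(\rho,\sigma)$-oracle because $|f'|\le r$. ∎

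The other two criteria have a higher floor. The iterates can climb a gentle slope, and then lose the height gained on a steep slope where descent is inefficient. Let $p(r)=\big(1-1/(\rho+\sigma^2/r^2)\big)^b$ and $p(\infty)=(1-1/\rho)^b$.

> **Theorem 4 (Floor of the expected gradient norm).** Let $\delta>0$ and $\sigma>0$, and define
> $$\Psi=\sup_{0<r<\bar\sigma/\sqrt\delta}\ r\Big(1+\frac{2p(r)-1}{1-2p(\infty)}\Big).$$
> Then $\Psi\ge\bar\sigma/(2\delta)$. For any $\Psi'<\Psi$, any $L_0,\eta>0$ and all small enough $c$, there are a periodic $(L_0,0)$-smooth $f$ on $\mathbb R$, a $(\rho,\sigma)$-oracle and a law for $x_0$ such that $\mathbb E|f'(x_t)|\ge\Psi'$ for every $t$.

*Proof.* The function $z\mapsto2(1-z)^b-1$ is convex on $[0,1]$ and vanishes at $m$. Take $r=\bar\sigma$, and compare this function with its tangent at $m$, at the points $z=m/(2-\delta)$ and $z=m/(1-\delta)$. This gives
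$$\Psi\ge\bar\sigma\Big(1+\frac{(1-\delta)^2}{\delta(2-\delta)}\Big)=\frac{\bar\sigma}{\delta(2-\delta)}.$$

Now fix $r\in(0,\bar\sigma/\sqrt\delta)$. Choose $\pi_1<m$ slightly above $1/(\rho+\sigma^2/r^2)$. Choose $\pi_2$ slightly above $1/\rho$, or $\pi_2=1$ if $\rho=1$. Both $h_1=2(1-\pi_1)^b-1$ and $h_2=1-2(1-\pi_2)^b$ are positive.

Let $H\ge5bc$. Over one period, $f'$ equals $r$ on a plateau of large length $N$ and $-H$ on a second plateau, and these are joined by ramps of slopes $\pm L_0$. The second length is chosen so that $f$ is periodic. At a point where $f'=y$, the oracle returns
$$y+(y+c)_+\Big(\frac{B_1}{\pi_1}-1\Big)-s(y)\Big(\frac{B_2}{\pi_2}-1\Big),\qquad s(y)=\min\big(|y|+c,\ 2(-y-2bc)_+\big),$$
where $B_i$ is Bernoulli with mean $\pi_i$. Its variance is $(y+c)^2(1/\pi_1-1)$ for $-c\le y\le r$, and at most $(|y|+c)^2(1/\pi_2-1)$ for $y\le-c$. For small $c$, independently of $H$ and $N$, both are at most $(\rho-1)y^2+\sigma^2$. We also require $c\le r/(2b)$.

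Write the expected step from $x$ as $\eta c\,h(x)$.

- If $y\ge-c$, a batch in which every $B_1$ is $0$ has mean $-c$, so $h\ge h_1$. At $y=r$ all other batches have mean at least $c$, so $h=h_1$.
- If $y\le-c$, a batch in which some $B_2$ is $1$ has mean at most $y+s(y)(1-1/b)\le-c$, so $h\ge h_2$. At $y=-H$ all other batches have mean $c$, so $h=h_2$.

Modulo the period, the iterates form a Feller chain on a circle, which therefore has a stationary law $\nu$. Draw $x_0$ from $\nu$. Let $J$ be the $\eta c$-neighborhood of the ramps, and let $\nu_1,\nu_2$ be the masses of the two plateaus outside $J$.

We claim that $\nu(J)\to0$ as $N\to\infty$. The function $\omega(x)=(1-\mathrm{dist}(x,J)/\sqrt N)_+$ has average $\bar\omega=O(N^{-1/2})$ over a period. Stationarity, applied to a primitive of $\omega-\bar\omega$, gives $\int h\,(\omega-\bar\omega)\,d\nu\le\eta c/(2\sqrt N)$. Hence $\min(h_1,h_2)\,\nu(J)=O(N^{-1/2})$.

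Stationarity applied to $f$ now gives $h_1r\nu_1=h_2H\nu_2+o(1)$, and $\nu_1+\nu_2=1-o(1)$. Therefore
$$\mathbb E|f'(x_t)|\ge r\nu_1+H\nu_2\ \xrightarrow[N\to\infty]{}\ \frac{r(1+h_1/h_2)}{1+h_1r/(h_2H)}.$$
This exceeds $\Psi'$ for suitable $r,\pi_1,\pi_2$ and large $H$. ∎

In the bounded-variance setting $\rho=1$, Theorem 2 of Robin (2026) gives a floor of at most $18\sigma/\sqrt b$. The exact best-iterate floor is $\sigma\sqrt{2^{1/b}-1}\sim\sqrt{\ln2}\,\sigma/\sqrt b$. For the other two criteria, no analysis can go below
$$\Psi=\frac{2\sigma}{\sqrt{2b-1}}\Big(1-\frac1{2b}\Big)^b\sim\sqrt{2/e}\,\frac\sigma{\sqrt b}.$$
This is strictly larger for every $b\ge2$. Indeed, $2rp(r)$ equals the best-iterate floor at $r=\sigma\sqrt{2^{1/b}-1}$, and it has its unique maximum at the smaller point $r=\sigma/\sqrt{2b-1}$.

**Conclusion.** The critical batch size of Clip-SGD is the solution of $(1-1/\rho)^b=1/2$, whatever the dimension and the clipping constant. Above it, the best-iterate floor is exactly $\bar\sigma/\sqrt\delta$, while the floor of the average gradient norm lies between $\bar\sigma/(2\delta)$ and $19\bar\sigma/\delta$. These floors are worst cases over $c$, and our examples for them use small $c$. We have not determined the exact constant for the average, the behavior at $\delta=0$, or the largest admissible step size.

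## A Appendix: Deferred proofs

We write $z_-=\max(-z,0)$ and use the nonincreasing function
$$\psi(s)=1\quad(s\le0),\qquad\psi(s)=\frac{(1-s)_+^2}{2+s}\quad(s>0).$$
It is convex on $[0,\infty)$, with $\psi(0^+)=1/2$ and $\psi'(0^+)=-5/4$.

**Lemma A.1.** *Let $\bar X$ be the average of $b$ independent copies of $X\in\mathbb R^d$, and let $\mu=\mathbb E[X]$.*

*(i) If $\mathbb E\|X\|^2\le(1-\varepsilon)\rho_b\|\mu\|^2$ with $\varepsilon>0$, then $\mu\cdot\mathbb E[\mathrm P_c\bar X]\ge\frac\varepsilon4\varphi(\|\mu\|)$.*

*(ii) If $\mathbb E\|X\|^2\le\rho'\|\mu\|^2$ with $\rho'\ge\rho_b$, then $\mu\cdot\mathbb E[\mathrm P_c\bar X]\ge c\|\mu\|\big(1-2(1-1/\rho')^b\big)$.*

Two further lemmas reduce this to dimension one.

- Lemma A.2 bounds the component of a clipped vector along $\mu$ in terms of $\psi$, with a penalty for the orthogonal part.
- Lemma A.3 bounds the expectation of $\psi$ at a scalar sum, with a reward for unused variance that covers this penalty.

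*Proof.* We may assume $\mu\ne0$. Let $u=\mu/\|\mu\|$.

(i) Rescale $X$ and $c$ so that $\|\mu\|=m$. Write $X=Uu+X_\perp$ with $X_\perp\perp u$, and let $w_0=\mathbb E\|X_\perp\|^2+\varepsilon m$. Then $\mathbb E[U^2]+w_0\le m$.

We first truncate $U$ while keeping its mean. Let $U_\theta=\min(\theta U,1)$ and $K(\theta)=\mathbb E(1-U_\theta)^2+\theta^2w_0$. This function is convex, differentiable and coercive, with $K(0)=1$ and $K(1)\le1-m$. At its minimizer $\theta_*>0$, the equation $K'=0$ reads $\theta_*^2w_0=\mathbb E[U_{\theta_*}(1-U_{\theta_*})]$. Thus $K(\theta_*)=1-\mathbb E[U_{\theta_*}]$, and so $m\le\mathbb E[U_{\theta_*}]\le\theta_*m$. Since $\mathbb E[\min(U,1)]\le m$, some $\theta\in[1,\theta_*]$ has $\mathbb E[U_\theta]=m$. Convexity gives $K(\theta)\le1-m$, that is, $\mathbb E[U_\theta^2]+\theta^2w_0\le m$.

Let $S$ be the sum of the $b$ copies of $U_\theta u+\theta X_\perp$, and let $c'=\theta bc$. Projections are monotone maps, so truncation can only decrease the component along $u$. Hence
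$$u\cdot\mathbb E[\mathrm P_c\bar X]\ge\frac{u\cdot\mathbb E[\mathrm P_{c'}S]}{\theta b},\qquad w:=b\big(m-\mathbb E[U_\theta^2]\big)\ge\mathbb E\|S_\perp\|^2+\theta^2\varepsilon bm.$$

- If $c'\le2/5$, Lemmas A.2(i) and A.3 give $u\cdot\mathbb E[\mathrm P_{c'}S]\ge\frac{c'}2(w-\mathbb E\|S_\perp\|^2)\ge\varepsilon c'/4$. So $u\cdot\mathbb E[\mathrm P_c\bar X]\ge\varepsilon c/4$.
- If $c'\ge2/5$, then $\mathbb E\|u-S\|^2\le(1-bm)^2+bm-\theta^2\varepsilon bm\le\frac45-\theta^2\varepsilon bm$ by (1). Lemma A.2(ii) gives $u\cdot\mathbb E[\mathrm P_{c'}S]\ge\frac5{12}\theta^2\varepsilon bm$. So $u\cdot\mathbb E[\mathrm P_c\bar X]\ge\varepsilon\|\mu\|/4$.

(ii) Rescale so that $\|\mu\|=1/\rho'$, which gives $\mathbb E\|X\|^2\le1/\rho'$. Replace each sample by $u$, independently with probability $\pi$. The new samples have mean $m'u$ and second moment at most $m'$, where $1-m'=(1-\pi)(1-1/\rho')$.

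Let $F=\frac12(1-u\cdot\mathrm P_c\bar X/c)\ge0$. If $m'>m$, part (i) shows that $F$, computed on the new samples, has mean at most $1/2$. Restricting to the event that no sample is replaced gives $(1-\pi)^b\,\mathbb E[F]\le1/2$. Letting $m'\downarrow m$ yields $\mathbb E[F]\le(1-1/\rho')^b$. ∎

**Lemma A.2.** *Let $\|u\|=1$ and $x=su+x_\perp$ with $x_\perp\perp u$.*

*(i) If $c\le2/5$, then $u\cdot\mathrm P_cx\ge c\big(1-2\psi(s)-\frac12\|x_\perp\|^2\big)$.*

*(ii) If $c\ge2/5$, then $u\cdot\mathrm P_cx\ge\frac25-\frac5{12}\|u-x\|^2$.*

*Proof.* (i) The case $s\le0$ is immediate. For $s>0$ and $R=\|x\|$, we have $u\cdot\mathrm P_cx/c=\min(s/c,s/R)$. Convexity of $\psi$ gives $s/c\ge5s/2\ge1-2\psi(s)$. It remains to prove
$$s/R+(R^2-s^2)/2\ge1-2\psi(s).$$
If $s\ge1$, the left side is increasing in $R\ge s$, so it is at least $1$. If $s=a^3<1$, the AM–GM inequality gives $s/R+R^2/2\ge\frac32a^2$. The left side is then at least $1-\frac12(1-a^2)^2(2+a^2)$, and the claim follows from
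$$4(1+a+a^2)^2-(1+a)^2(2+a^2)(2+a^3)=6a^2+2a^3-2a^4-3a^5-2a^6-a^7\ge0.$$

(ii) At fixed $\|x\|$ both sides are affine in $s$, so we may take $x=su$. For $s\ge2/5$ the left side is at least $2/5$. Otherwise it is at least $s$, and $s-\frac25+\frac5{12}(1-s)^2=\frac5{12}(s+\frac15)^2$. ∎

**Lemma A.3.** *Let $U\le1$ satisfy $\mathbb E[U]=m$ and $w:=b(m-\mathbb E[U^2])\ge0$. The sum $S$ of $b$ independent copies of $U$ satisfies $\mathbb E[\psi(S)]\le\frac12-\frac w4$.*

Equality holds when $U$ is Bernoulli. We split the samples into large and small ones, at a threshold equal to the odds that the batch contains a large sample. Lemma A.4 improves Cantelli's inequality for the small samples, and Lemma A.5 contains the remaining algebra.

*Proof.* For $b=1$, use $\psi(s)\le(1-s)^2$. If $U$ is constant, then $\psi(S)\le\psi(1/2)=1/10$ and $w\le\ln2$. So assume that $b\ge2$ and that $U$ is not constant.

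*Splitting.* Let $q$ be the nonincreasing function on $(0,1)$ that has the law of $U$ under Lebesgue measure. For $p\in[0,m]$, define the continuous functions
$$y(p)=\frac1{1-p}\int_p^1q\ \ge0,\qquad\tau(p)=(1-p)^{-b}-1\in[0,1].$$
Let $\pi$ be the supremum of the $p\in(0,m]$ such that $q(p)>y(p)+\tau(p)$. This set is nonempty because $q(0^+)>m$. Write $y=y(\pi)$ and $\tau=\tau(\pi)$. By monotonicity of $q$, we have $q\ge y+\tau$ on $(0,\pi)$ and $q\le y+\tau$ on $(\pi,1)$. When $\pi=m$, the second inequality holds because $\tau=1$.

Thus $U$ is distributed as a large sample $y+A$ with probability $\pi$, and as a small sample $Y$ otherwise, where
$$\tau\le A\le1-y,\qquad\mathbb E[Y]=y,\qquad Y\le y+\tau.$$
Let $Z$ be a sum of $b$ independent copies of $Y$, with mean $\lambda=by$ and variance $v$. Both are at most $bm\le\ln2$, since $y\le m$ and $(1-\pi)\mathrm{Var}(Y)\le\mathrm{Var}(U)\le m(1-m)$. With $\chi(z)=\min(1,(1-z)_+^2)$, define
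$$Q_0=\mathbb P(Z\le0),\quad Q_1=\mathbb E[\chi(Z)],\quad\alpha=\mathbb E[Z_-],\quad M=(1-\lambda)^2+v,\quad\gamma=\tau\,\mathbb E[\psi(A)].$$

*Large samples.* The batch has no large sample with probability $1/(1+\tau)$. Otherwise, replacing all large samples but one by small ones lowers the sum. If $Z'$ is a sum of $b-1$ small samples independent of $A$, then
$$(1+\tau)\,\mathbb E[\psi(S)]\le\mathbb E[\psi(Z)]+\tau\,\mathbb E[\psi(A+y+Z')].$$
For $a\in[\tau,1]$ and all $z$, we have
$$\psi(a+z)\le\psi(a)\chi(z)+\frac{1-\psi(\tau)}\tau z_-.$$
For $z\ge0$ this follows from $(1-a-z)_+\le(1-a)(1-z)_+$. For $-a\le z\le0$ it follows from convexity of $\psi$ on $[0,a]$, and for $z\le-a$ the right side is at least $1$.

The right side is convex in $z$, because its slope is at most $-1$ to the left of $0$ and at least $-1$ to the right. By Jensen's inequality, its expectation at $y+Z'$ is at most its expectation at $Z$. Since also $2\psi(z)\le\mathbf 1\{z\le0\}+\chi(z)$, we obtain
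$$2(1+\tau)\,\mathbb E[\psi(S)]\le Q_0+(1+2\gamma)Q_1+2(1-\psi(\tau))\alpha.\tag{2}$$

*Small samples.* For every $z$,
$$\chi(z)+2z_-\le(1-z)^2,$$
$$(\lambda-z)(\tau-z)_++(1-\lambda\tau)\chi(z)+(2-\lambda-\tau)z_-\le(1-z)^2.$$
The second line is an equality for $z\le0$. For $z>0$ it follows from $(\lambda-z)(\tau-z)_+\le\lambda\tau(1-z)^2$. Add $\tau$ times the first line to the second, take expectations at $Z$, and apply Lemma A.4. With $G=1+\tau(1-\lambda)$, this gives
$$vQ_0+GQ_1+(2+\tau-\lambda)\alpha\le(1+\tau)M.\tag{3}$$

*Comparison.* Let $D=v+G$, which is at most $2$ by Lemma A.5. Since $2\gamma\le\tau(1-\tau)^2\le1/4$, we have $(1+2\gamma)v\le1\le G$. Hence
$$2(1+\gamma)(vQ_0+GQ_1)-D\big(Q_0+(1+2\gamma)Q_1\big)=(Q_1-Q_0)\big(G-(1+2\gamma)v\big)\ge0.$$
Next, $\tau+2\psi(\tau)=\frac{3\tau^2-2\tau+2}{2+\tau}\ge0.694\ge\lambda$, because $3\tau^2-2.694\tau+0.612$ has negative discriminant. It follows that $D(1-\psi(\tau))\le2+\tau-\lambda$.

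The right side of (2) is therefore at most $2(1+\gamma)/D$ times the left side of (3). By Lemma A.5,
$$\mathbb E[\psi(S)]\le\frac{(1+\gamma)M}D\le\frac12-\frac w{2D}\le\frac12-\frac w4.\qquad∎$$

The next lemma can be read as a one-sided comparison for the zero-bias transform of Goldstein & Reinert (1997). We give a direct proof.

**Lemma A.4.** *Let $Z$ be a finite sum of independent square-integrable variables $Y_i\le\mathbb E[Y_i]+\tau$, where $\tau>0$. Then*
$$\mathrm{Var}(Z)\,\mathbb P(Z\le0)\le\mathbb E\big[(\mathbb E[Z]-Z)(\tau-Z)_+\big].$$

*Proof.* Split both sides over $i$, condition on the summands other than $Y_i$, and put $W=\mathbb E[Y_i]+\tau-Y_i$. It then suffices to show, for $W\ge0$ with mean $\tau$ and any real $a$, that
$$C:=\mathrm{Cov}(W,(W-a)_+)\ge p\,\mathrm{Var}(W),\qquad p:=\mathbb P(W\ge a+\tau).$$
This is clear for $a\le0$. For $a>0$, let
$$C'=\mathrm{Var}(W)-C=\mathbb E[(\tau-W)(a-W)_+]\le\tau\,\mathbb E(a-W)_+.$$
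With an independent copy $W'$, we have $C=\mathbb E[(W-W')_+((W-a)_+-(W'-a)_+)]$, and the integrand is nonnegative. Keeping only the event $\{W\ge a+\tau,\ W'<a\}$ gives
$$C\ge p\tau\,\mathbb E\big[(a+\tau-W')\mathbf 1\{W'<a\}\big]\ge p\tau\,\frac{a+\tau}a\,\mathbb E(a-W)_+\ge p\,\frac{a+\tau}a\,C'.$$
Markov's inequality gives $1-p\ge a/(a+\tau)$. Thus $(1-p)C\ge pC'$, which is the claim. ∎

**Lemma A.5.** *With the notation of the proof of Lemma A.3, where $b\ge2$, we have $D\le2$ and $2(1+\gamma)M\le D-w$.*

*Proof.* Let $x=y+A$ be a large sample, and define
$$k=\frac1b,\quad g=\frac{1-\tau}2,\quad\Lambda=\frac{b\pi}{1-\pi},\quad\ell=\frac{b(m-\pi)}{1-\pi},\quad d_0=\Lambda\,\mathbb E[1-x],\quad d_1=\Lambda\,\mathbb E[1-A].$$
Then $0\le d_0\le d_1\le2g\Lambda$, and $\ell+\Lambda\le bm/(1-m)\le0.83$. From $(1-k\ell)^b=1-g$ and the binomial series, we get $\ell\ge g+(1-k)g^2/2$. From $1+\tau=(1-\pi)^{-b}=(1+k\Lambda)^b$, we get
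$$\frac{2\tau}{2+\tau}\le\ln(1+\tau)\le\Big(1-\frac\pi2\Big)\Lambda\le\Lambda\le\tau.\tag{4}$$
The identities $\mathbb E[U]=m$ and $\mathbb E[U(1-U)]=w/b$ give
$$\lambda=\ell+d_0=(1-\pi)(\ell+d_1),\qquad v\le\lambda+\zeta-w,\quad\text{where }\ \zeta=\Lambda\,\mathbb E[x(1-x)]-\lambda y.$$

Let $D_0$ and $M_0$ be the values of $D$ and $M$ at $v=\lambda+\zeta$. Then
$$D_0=2-2g(1-\lambda)+\zeta,\qquad D_0-2M_0=2(1-\lambda)(\lambda-g)-\zeta.$$
Since $\lambda+\Lambda\mathbb E[x]=\ell+\Lambda\le1$, we have $\zeta\le2g\Lambda\mathbb E[x]\le2g(1-\lambda)$. This proves $D\le D_0\le2$.

As a function of $v$, the quantity $D-2(1+\gamma)M$ has slope at most $-1$. It therefore remains to prove $2(1+\gamma)M_0\le D_0$. This follows from
$$\zeta+2\gamma\le2(1-\lambda)(\lambda-g),\tag{5}$$
because (5) says that $2M_0+2\gamma\le D_0$, and in particular that $M_0\le1$.

To prove (5), use (4) and Jensen's inequality to get
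$$2\gamma\le\Big(1-\frac\pi2\Big)\Lambda\,\mathbb E(1-A)^2\le\Lambda\,\mathbb E(1-A)^2-\tfrac12k(1-\pi)d_1^2.$$
Expanding $1-A=(1-x)+y$ gives
$$\zeta+\Lambda\,\mathbb E(1-A)^2=d_0-y(\ell-d_1)=d_0-k(1-\pi)(\ell^2-d_1^2).$$
The left side of (5) is thus at most $d_0-k(1-\pi)(1-2\Lambda^2)g^2$. The right side is at least $2(1-\lambda)d_0+(1-k)(1-\lambda)g^2$. So it suffices to show
$$(2\lambda-1)d_0\le g^2\big[(1-k)(1-\lambda)+k(1-\pi)(1-2\Lambda^2)\big].\tag{6}$$

*Case 1: $\lambda\le1/2$.* The left side of (6) is nonpositive. The bracket is at least $k(1/2-0.38)>0$, since $k\le1/2$ and $\Lambda\le0.83$.

*Case 2: $\lambda>1/2$.* From $m=y+\pi\mathbb E[A]$ we get $\lambda\le bm-b\pi\tau$, so $b\pi\tau<0.2$. Hence $\Lambda\tau-b\pi\tau=k\Lambda\,b\pi\tau\le0.166k$. Also $\ln2\ge bm+k(bm)^2/2\ge bm+0.17k$, because $bm\ge2-\sqrt2$. Together these give
$$\lambda\le0.694-\Lambda\tau.$$
In particular $\Lambda^2\le\Lambda\tau<0.194$, and so
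$$(1-\pi)(1-2\Lambda^2)\ge\frac{1-2\Lambda^2}{1+\Lambda/2}\ge\frac{0.612}{1.221}>\frac12>1-\lambda.$$
The bracket in (6) is then at least $1-\lambda$. Since $d_0\le2g\Lambda$, it suffices to show $4\Lambda(2\lambda-1)\le(1-\lambda)(1-\tau)$, which follows from
$$4\Lambda(0.388-2\Lambda\tau)\le(0.306+\Lambda\tau)(1-\tau).\tag{7}$$

- If $\tau\le1/3$, the left side of (7) is at most $\max_{z\ge0}4z(0.388-2z^2)<0.264$. By (4), the right side is at least $(0.306+\frac67\tau^2)(1-\tau)$. This is decreasing in $\tau$ and exceeds $0.267$ at $\tau=1/3$.
- If $\tau>1/3$, then (4) and $\Lambda\tau<0.194$ give $\Lambda\tau\ge2/21$ and $\tau<1/2$. After multiplication by $\tau$, the left side of (7) is at most $0.388^2/2<0.076$, and the right side is at least $0.4\cdot\frac29>0.088$. ∎
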